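# FREQUENTIST EXPECTED OPPORTUNITY COST GUARANTEES FOR BAYESIAN SELECTION PROCEDURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian selection procedures often stop once the posterior expected opportunity cost falls to a threshold $\Delta$. This paper asks what that implies for the frequentist expected opportunity cost, given independent normal output, noninformative priors, and known or unknown variances. The usual rule does not deliver any constant multiple of $\Delta$. Under every one-at-a-time allocation that terminates, its worst-case loss is at least $(2-o(1))\Delta\log(1/\Delta)$ as $\Delta\to0$. An arbitrarily small change repairs this. If the likelihood is raised to a power $w<1$, stopping on the usual Bonferroni bound gives a frequentist expected opportunity cost of at most $K_w\Delta$. The constant depends only on $w$, and not on the allocation, the number of systems, the means or the variances. The exact posterior cost has the same property after multiplication by the selected system's rank in sample size, but not in general without that factor. The constants are not evaluated numerically.

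## 1 INTRODUCTION

A selection procedure decides how often to simulate each of $k$ systems, when to stop, and which system to choose. Its opportunity cost is the amount by which the chosen mean falls short of the largest mean. A Bayesian averages this cost over the unknown means, given the data. A frequentist averages it over the data, and asks for a bound at every configuration of the means.

Chick (2003) obtained a frequentist bound for a two-stage procedure whose sample sizes are proportional to first-stage sample variances. Chick and Wu (2005) developed that approach further. Bayesian procedures also use the sample means to direct the simulation effort (Chick and Inoue 2001, Frazier, Powell, and Dayanik 2008). Chick (2003) closed by asking for variations of Bayesian procedures with frequentist guarantees, and identified this dependence on the sample means as the obstacle.

Stopping when the posterior expected opportunity cost is small has since become common. It performed well in the experiments of Branke, Chick, and Schmidt (2007), and Eckman and Henderson (2022) study its computation. It is also used in online A/B testing (Stucchio 2015, Schultzberg and Frånberg 2026). The guarantee attached to the rule in that work is Bayesian.

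The closest frequentist results concern the probability of correct selection. Russo (2020) asked whether stopping on a posterior probability controls the frequentist error probability. Shang et al. (2020) obtained error control for known-variance normal output by letting the threshold depend on $k$ and on the sample size. Likelihood ratio rules have similar corrections (Kaufmann and Koolen 2021, Jourdan, Degenne, and Kaufmann 2023). Grünwald (2023) bounds general losses under optional stopping by replacing the posterior distribution with a family of e-values.

This paper answers Chick's question for all allocations at once, with a constant threshold, for independent normal output and noninformative priors. The variation is to count each replication as $w<1$ replications when deciding whether to stop. Such fractional posteriors are familiar from the theory of consistency (Walker and Hjort 2001, Zhang 2006). We show that any $w<1$ turns the usual Bonferroni stopping rule into a frequentist guarantee, up to a factor that depends on $w$ alone. The guarantee holds even if the allocation can see future output. We also show that $w=1$ fails for every terminating one-at-a-time allocation, and give a correction that allows the Bonferroni bound to be dropped.

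## 2 BAYESIAN STOPPING RULES AND OPPORTUNITY COST

This section defines the stopping rules, presents the procedure, and states the results.

### 2.1 Setup

System $i$ produces independent output $X_{i,1},X_{i,2},\ldots$ with distribution $N(\mu_i,\sigma_i^2)$, where $\sigma_i>0$ and $i=1,\ldots,k$. Systems are independent unless stated otherwise. For the analysis, label them so that $\mu_1\ge\cdots\ge\mu_k$, and put $\delta_i=\mu_1-\mu_i$. Selecting system $D$ has opportunity cost $OC=\delta_D$. The symbols $P$ and $E$ refer to repeated sampling with the parameters fixed.

Let $\bar X_i$ and $S_i^2$ be the sample mean and unbiased sample variance of the first $n_i$ outputs of system $i$. Use the prior $d\mu_i$ if the variances are known, and $d\mu_i\,d\sigma_i/\sigma_i$ if they are unknown. Raise the likelihood to a power $w\in(0,1]$. Under the resulting posterior, marked by tildes, the systems are independent and

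$$\tilde\mu_i\mid\tilde\sigma_i\sim N\!\left(\bar X_i,\frac{\tilde\sigma_i^2}{wn_i}\right).$$

With known variances, $\tilde\sigma_i=\sigma_i$. With unknown variances, $w(n_i-1)S_i^2/\tilde\sigma_i^2\sim\chi^2_{wn_i-1}$. The ordinary posterior is the case $w=1$.

Throughout, sample-size vectors $n=(n_1,\ldots,n_k)$ satisfy $n_i\ge2$. With unknown variances they also satisfy $wn_i>2$, so that posterior means exist. Define

$$\ell_{id}=\tilde E(\tilde\mu_i-\tilde\mu_d)^+,\qquad B_d=\sum_{i\ne d}\ell_{id},\qquad \rho_d=\tilde E\Big[\max_i\tilde\mu_i-\tilde\mu_d\Big].$$

Thus $\rho_d$ is the posterior expected opportunity cost of selecting $d$, and $B_d$ is its Bonferroni bound. We have $\ell_{id}\le\rho_d\le B_d$. These are exact posterior expectations, without Welch's approximation. The rank of system $d$ in sample size is

$$R_d=1+\#\{i:n_i>n_d\}.$$

**Procedure $OC_w$**

1. Choose a discount $w\in(0,1)$, a threshold $\Delta>0$, and a first-stage size $n_0$ that meets the conditions above.
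2. Run $n_0$ replications of each system.
3. Let $D$ be the system with the largest sample mean. If $B_D\le\Delta$ or $R_D\rho_D\le\Delta$, stop and select $D$.
4. Otherwise run further replications, allocated by any rule, and return to Step 3.

Either test in Step 3 may be omitted. Step 4 may use an existing Bayesian allocation, computed from the ordinary posterior. If the allocation would sample every system infinitely often, then $B_D\to0$ and the procedure stops almost surely.

### 2.2 Guarantees

We bound the cost of the worst system that could pass a test at any sample-size vector. With $\max\emptyset=0$, put

$$OC_B=\max\{\delta_d:B_d\le\Delta\text{ for some }n\},\qquad OC_R=\max\{\delta_d:R_d\rho_d\le\Delta\text{ for some }n\}.$$

**Theorem 1** *There is an absolute constant $C$ such that the following hold for all $k\ge2$, $\Delta>0$, means and variances, whether the variances are known or unknown.*

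*(a) If $w<1$, then $E[OC_B]\le C(1-w)^{-16}\Delta$.*

*(b) If $w<1/2$, then $E[OC_B]\le C(1-2w)^{-16}\Delta$ under arbitrary dependence between the output sequences of different systems.*

*(c) If $w=1$, then $E[OC_B]\le C\Delta\log^{16}\!\big(k(4+\delta_k/\Delta)\big)$.*

Part (b) permits common random numbers, with $B_d$ still computed as above. Part (c) applies to procedures that stop on the unmodified Bonferroni bound. The exponent 16 has not been optimized.

**Theorem 2** *For each $w<1$ there is a constant $C_w$ such that $E[OC_R]\le C_w\Delta$ for all $k\ge2$, $\Delta>0$, means and variances, known or unknown.*

Procedure $OC_w$ therefore satisfies $E[OC]\le K_w\Delta$, where $K_w=C(1-w)^{-16}+C_w$. A prescribed guarantee is obtained by dividing the threshold by $K_w$. If no system has more replications than the selected one, then $R_D=1$ and the exact posterior cost needs no correction beyond the discount.

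**Theorem 3** *Let $w=1$. Fix $k\ge2$, $n_0$ and the variances, which may be known or unknown to the procedure. Let $V$ be either $B_D$ or $\rho_D$, where $D$ has the largest sample mean. For each $\Delta$, take any nonanticipating, possibly randomized allocation that runs one replication at a time after the first stage. Stop and select $D$ the first time that $V\le\Delta$, and assume this happens almost surely for all parameter values. Then*

$$\liminf_{\Delta\to0}\frac{\sup_\mu E[OC]}{\Delta\log(1/\Delta)}\ge2.$$

*With unknown variances, every such procedure has $\sup_{\mu,\sigma}E[OC]=\infty$ at each fixed $\Delta$.*

## 3 ANALYSIS

This section proves Theorem 1 by treating one system, then two, then $k$. Here $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

### 3.1 One System

Put $J(v)=(v-1-\log v)/2$ and

$$\varepsilon_i=\bar X_i-\mu_i,\qquad \tau_i=\frac{\sigma_i}{\sqrt{n_i}},\qquad a_i=\frac{\varepsilon_i^2}{2\tau_i^2},\qquad b_i=(n_i-1)J(S_i^2/\sigma_i^2).$$

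With known variances, set $b_i=0$ instead. The quantities $a_i$ and $b_i$ measure how misleading the sample mean and sample variance are. Their sum is unbounded as $n_i$ varies, so we penalize sample sizes whose standard error is far from a reference scale $x>0$. For $0<\gamma\le1$, let

$$Y_i=Y_i(x,\gamma)=\sup_{n_i\ge2}\big(a_i+b_i-\gamma|\log(\tau_i/x)|\big)^+.$$

The next proof applies a reverse submartingale inequality on geometric blocks, as in Manole and Ramdas (2023).

**Lemma 4** *If $0<\eta\le1/4$, then $E\,e^{(1-\eta)Y_i}\le C\gamma^{-1}\eta^{-7/2}$.*

*Proof:* Rescale so that $\sigma_i=1$. In this proof only, subscripts denote the sample size. Put $h=\eta/4$ and

$$I_r=\{n:(1+h)^r\le n-1<(1+h)^{r+1}\},\qquad r=0,1,\ldots.$$

For a nonempty block with least element $m$, let $F(u,v)=mu^2/2+(m-1)J(v)$, omitting the second term if the variance is known. On the block, $a_n+b_n\le(1+h)F(\varepsilon_n,S_n^2)$.

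The pair $(\varepsilon_n,S_n^2)$ consists of U-statistics, so it is a reverse martingale. Since $F$ is convex, $\exp\{(1-h)F(\varepsilon_n,S_n^2)\}$ is a reverse submartingale for $n\ge m$. At $n=m$ its mean is at most $2h^{-3/2}$. Indeed, $a_m$ and $b_m$ are independent, $Ee^{(1-h)a_m}=h^{-1/2}$, and the Chernoff bound $P(b_m>y)\le2e^{-y}$ gives $Ee^{(1-h)b_m}\le2/h$. Doob's inequality yields

$$P\Big(\max_{n\in I_r}(a_n+b_n)>y\Big)\le2h^{-3/2}e^{-(1-2h)y},$$

which also holds trivially for $y<0$.

For $n\in I_r$ we have $2|\log(\tau_n/x)|\ge|r\log(1+h)+2\log x|-1$. Summing the resulting geometric series over $r$ gives

$$P(Y_i>y)\le C\gamma^{-1}\eta^{-5/2}e^{-(1-\eta/2)y},\qquad y\ge0.$$

Integration finishes the proof. □

Let $\phi$ be the standard normal density and $\Psi(z)=\int_z^\infty(u-z)\phi(u)\,du$. The positive part of an $N(m,s^2)$ variable has mean $s\Psi(-m/s)$, which increases in both $m$ and $s$.

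**Lemma 5** *For $z\ge0$, and for every data set,*

$$\Psi(z)\ge\frac{c\,e^{-z^2/2}}{1+z^2},\qquad \tilde P(\tilde\sigma_i\ge\sigma_i)\ge\frac{c\,e^{-wb_i}}{\sqrt{1+b_i}}.$$

*Proof:* For the first bound, restrict the integral in $\Psi(z)=\phi(z)\int_0^\infty te^{-zt-t^2/2}dt$ to $t\le1/(1+z)$.

The second bound is trivial with known variances. Otherwise put $v=S_i^2/\sigma_i^2$ and $\nu=w(n_i-1)\ge wn_i-1>1$. The posterior probability is at least $\Pr(\chi^2_\nu\le\nu v)$. By monotonicity it suffices to treat $v\le1$.

The density of $\log(\chi^2_\nu/\nu)$ at $u$ is $c_\nu e^{-\nu J(e^u)}$, where $c_\nu=(\nu/2)^{\nu/2}e^{-\nu/2}/\Gamma(\nu/2)\ge c\sqrt\nu$ by Stirling's formula. Put $y=\nu J(v)=wb_i$. The inequalities $1-e^{-t}\ge t-t^2/2$ and $J(v)\ge(1-v)^2/4$ give

$$\nu J(ve^{-t})\le y+t\sqrt{\nu y}+\nu t^2/4,\qquad t\ge0.$$

Integrate the density at $u=\log v-t$ over $0\le t\sqrt\nu\le1/(1+\sqrt y)$. □

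### 3.2 Two Systems

Suppose that system $i$ is at least as good as system $j$. We show that $\ell_{ij}$ is rarely small unless both sample means are accurate. This remains true when the two systems are tied, which is what will remove the dependence on $k$. For $t,x>0$, define the event

$$A_{ij}(t,x)=\{\text{for some }n,\ \ell_{ij}\le t\text{ and }|\varepsilon_i|+|\varepsilon_j|\ge x\}.$$

We also use a dummy system $0$ whose mean is known to equal $\mu_1$. It has $\tilde\mu_0=\bar X_0=\mu_1$ and $\varepsilon_0=\tau_0=a_0=b_0=Y_0=0$.

**Lemma 6** *Let $1\le i<j\le k$ or $(i,j)=(1,0)$. If $0<p\le2$ and $\beta=1-pw>0$, then*

$$P(A_{ij}(t,x))\le C\beta^{-14}(t/x)^p.$$

*Under arbitrary dependence between systems, the same holds with $\beta=1-2pw$, provided this is positive.*

*Proof:* Take $\eta=\beta/17$ and $\gamma=1/4$. Fix $n$ with $|\varepsilon_i|+|\varepsilon_j|\ge x$. With $l$ ranging over $\{i,j\}$, define

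$$\tau^2=\tau_i^2+\tau_j^2,\qquad \omega_l=\frac{\tau_l^2}{\tau^2},\qquad q_l=\min\{1,\omega_l/\eta\},\qquad H=\sum_lq_l(a_l+b_l).$$

The weights $q_l$ suppress a system whose standard error is negligible in the comparison. Put $z=(|\varepsilon_i|+|\varepsilon_j|)/\tau=\sum_l\sqrt{2\omega_la_l}$. We have $\omega_l=q_l\max\{\omega_l,\eta\}$, and at most one $\omega_l$ is below $\eta$. The Cauchy–Schwarz inequality therefore gives

$$z^2/2\le(1+\eta)\sum_lq_la_l.\tag{1}$$

Consider the posterior event that $\tilde\sigma_l\ge\sigma_l$ for each $l$ with $q_l=1$. Given posterior variances in this event, $\tilde\mu_i-\tilde\mu_j$ is normal with variance at least $(1-\eta)\tau^2/w$. Its mean is at least $-z\tau$, because $\mu_i\ge\mu_j$. Lemma 5, Inequality (1) and $(1+\eta)/(1-\eta)\le1+3\eta$ imply

$$\ell_{ij}\ge c\,\tau(1+H)^{-2}e^{-(w+3\eta)H}.\tag{2}$$

Put $U=|\log(\tau/x)|$. Since $x/\tau\le z$,

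$$\tau=xe^U\min\{1,\tau/x\}^2\ge\frac{c\,xe^U}{1+H}.\tag{3}$$

Combining (2), (3) and $(1+H)^{-3}\ge c\eta^3e^{-\eta H}$ gives

$$\ell_{ij}\ge c\eta^3xe^{U}e^{-(w+4\eta)H}.\tag{4}$$

For a system other than the dummy, the definition of $Y_l$ gives $a_l+b_l\le Y_l+U/4+\frac18\log(1/\omega_l)$. Also $q_l\log(1/\omega_l)\le\log(1/\eta)$, because $u\log(1/u)$ increases on $(0,\eta]$. Hence

$$H\le Y_i+Y_j+U/2+\tfrac14\log(1/\eta).$$

Substitute this into (4) and use $w+4\eta\le2$ to obtain

$$\ell_{ij}\ge c\eta^{7/2}x\exp\{-(w+4\eta)(Y_i+Y_j)\}.$$

The right side does not depend on $n$. By Markov's inequality,

$$P(A_{ij}(t,x))\le C\eta^{-7}(t/x)^p\,E\exp\{p(w+4\eta)(Y_i+Y_j)\}.$$

For independent systems, $p(w+4\eta)\le1-\eta$, so Lemma 4 bounds the expectation by $C\eta^{-7}$. In the dependent case $2p(w+4\eta)\le1-\eta$, and the same bound follows after applying the Cauchy–Schwarz inequality. □

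### 3.3 Any Number of Systems

The system in position $d$ of the true ordering must pass comparisons with $d-1$ systems that are at least as good. The Bonferroni sum makes those comparisons share one threshold.

*Proof of Theorem 1:* Suppose that $B_d\le\Delta$ at some $n$, and that $\delta_d>\Delta+2x$.

First let $\varepsilon_d<x$. Then $\bar X_d<\mu_1$, and Jensen's inequality gives

$$\ell_{10}\le\tilde E(\tilde\mu_1-\bar X_d)^+\le\ell_{1d}\le\Delta,\qquad \bar X_1-\bar X_d\le\ell_{1d}\le\Delta.\tag{5}$$

It follows that $\varepsilon_1\le\Delta+\varepsilon_d-\delta_d<-x$. Thus $A_{10}(\Delta,x)$ occurs. This is the same event for every $d$.

Now let $\varepsilon_d\ge x$. At least half of the systems $i<d$ have $\ell_{id}\le2\Delta/(d-1)$. Therefore at least half of the events $A_{id}(2\Delta/(d-1),x)$, $1\le i<d$, occur. By Markov's inequality, this has probability at most twice the average of their probabilities.

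Apply Lemma 6 and sum the second case over $d$:

$$P(OC_B>\Delta+2x)\le C\beta^{-14}\Big(\frac\Delta x\Big)^p\sum_{j=1}^{k-1}j^{-p}.\tag{6}$$

Also $E[OC_B]\le3\Delta+2\int_\Delta^\infty P(OC_B>\Delta+2x)\,dx$.

For (a), take $p=1+(1-w)/2$. Then $\beta\ge(1-w)/2$, and the sum and the integral each contribute a factor of at most $C/(1-w)$. For (b), make the same choice with $2w$ in place of $w$.

For (c), put $L=\log(k(4+\delta_k/\Delta))>2$ and $p=1-1/L$, so that $\beta=1/L$. The sum in (6) is at most $k^{1/L}(1+\log k)\le CL$. Only $x\le\delta_k$ contributes to the integral, and there $(\Delta/x)^p\le e\Delta/x$. Integration gives one more factor of $L$. □

With known variances, normality of the output was used only through $Ee^{(1-h)a_m}\le h^{-1/2}$. The theorem therefore also covers sub-Gaussian output, with a known variance proxy used for $\sigma_i^2$.

### 3.4 Replications Required by the Discount

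Suppose that the variances are known and the best system is unique. Fix a one-at-a-time allocation that does not depend on $\Delta$ or $w$, and whose proportions $n_i/N$ converge almost surely to limits $\alpha_i>0$, where $N=\sum_in_i$. The strong law and $\log\Psi(z)\sim-z^2/2$ give

$$-\frac{\log B_D}{N}\to wG,\qquad G=\min_{i\ge2}\frac{\delta_i^2}{2(\sigma_1^2/\alpha_1+\sigma_i^2/\alpha_i)}.$$

The same limit holds for $\rho_D$ and $R_D\rho_D$, which are within a factor $k$ of $B_D$. With threshold $\Delta/K_w$, the stopping time is thus almost surely asymptotic to $\log(1/\Delta)/(wG)$ as $\Delta\to0$. To first order, the guarantee multiplies the number of replications by $1/w$, which can be made arbitrarily close to one.

## 4 IS THE BONFERRONI SUM NEEDED?

The Bonferroni bound can be loose when $k$ is large, so one would prefer to stop on $\rho_D$. This section shows that some correction is then necessary, and that the rank $R_D$ suffices.

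**Lemma 7** *Let the variances be known and $0\le v<w\le1$. Stopping only when $R_D^v\rho_D\le\Delta$ does not imply $E[OC]\le K\Delta$ for any $K$ that is independent of $k$, $\Delta$ and the allocation.*

*Proof:* Take unit variances, $\mu_1=1$, and $\mu_i=0$ for $i\ge2$. Let $D$ be the leader after a first stage of fixed size $n_0$. As $k\to\infty$, with probability tending to one, $D\ne1$ and $\bar X_D=(1+o(1))\sqrt{2\log k/n_0}$.

Give every other system one further batch. As the batch size grows, $D$ remains the leader and

$$\rho_D\to(wn_0)^{-1/2}\Psi\big(\sqrt{wn_0}\,(\bar X_D-1)\big)\le k^{-w+o(1)}.$$

Fix $v<v'<w$ and put $\Delta=k^{v-v'}$. For large enough batches, the procedure may stop here with probability tending to one. On the remaining event, sample all systems until the test is passed. Then $E[OC]\to1$ while $\Delta\to0$. □

In this example the selected system is the lucky one among many, and further sampling removes its rivals from the posterior cost. When the rivals have not been sampled more heavily, their remaining uncertainty makes an early stop unlikely.

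*Proof of Theorem 2:* Constants in this proof may depend on $w$. Choose $0<\eta\le1/4$ so small that

$$\lambda=(w+\eta)g_1<1,\qquad\text{where } g_1=(1+\eta)(1+6\eta)^2.$$

Put $g_2=1+1/\eta$ and $\gamma=1/(g_1+g_2)$. Choose $p\in(1,2]$ with $p\lambda<1$. In particular $pw<1$, so Lemma 6 applies.

For $x\ge\Delta/\eta$, consider the band of systems with $x\le\delta_d<(1+\eta)x$. We will show that

$$P(\text{some }d\text{ in the band has }R_d\rho_d\le\Delta\text{ for some }n)\le C(\Delta/x)^p.\tag{7}$$

Multiplying by $(1+\eta)x$ and summing over $x=(1+\eta)^r\Delta/\eta$, $r\ge0$, then proves the theorem.

Suppose that $d$ is in the band and $R_d\rho_d\le\Delta$. If $\varepsilon_d<x/2$, then (5) holds and $\varepsilon_1\le-x/4$. The event $A_{10}(\Delta,x/4)$ covers this case for all $d$ at once. Assume from now on that $\varepsilon_d\ge x/2$.

List the band in order of decreasing true variance, and let $d$ have $j$ predecessors. If $j<16g_2$ or $R_d>j/2$, then $\ell_{1d}\le\Delta/R_d\le C\Delta/(j+1)$. Thus $A_{1d}(C\Delta/(j+1),x/2)$ occurs. By Lemma 6, the probabilities of these events sum to at most $C(\Delta/x)^p$.

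It remains to treat $j\ge16g_2$ and $R_d\le j/2$. We use a threshold argument familiar from prophet inequalities (Samuel-Cahn 1984). The variables $\xi_i=(\tilde\mu_i-\bar X_d)^+$, $i\ne d$, are independent under the posterior. Jensen's inequality gives $\tilde E\max_i\xi_i\le\rho_d\le\Delta$, so $\tilde P(\max_i\xi_i\le2\Delta)\ge1/2$. Considering the disjoint events on which exactly one $\xi_i$ exceeds $2\Delta$ gives

$$\sum_{i\ne d}h_i\le2\Delta,\qquad\text{where } h_i=\tilde E(\tilde\mu_i-\bar X_d-2\Delta)^+.$$

At least $j/2$ predecessors have $n_i\le n_d$, and at most $j/4$ have $h_i>8\Delta/j$. So at least $j/4$ predecessors satisfy both $\tau_i\ge\tau_d$ and $h_i\le8\Delta/j$. One of these has $Y_i\le4\bar Y$, where $\bar Y$ is the average of $Y_l(x,\gamma)$ over all $j$ predecessors. Fix such an $i$.

Since $|\mu_d-\mu_i|\le\eta x$, $\Delta\le\eta x$ and $x\le2\varepsilon_d$,

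$$\bar X_d+2\Delta-\bar X_i\le(1+6\eta)\varepsilon_d+|\varepsilon_i|.$$

Write the right side as $z\tau_i$. With $\omega=\tau_d^2/\tau_i^2\le1$, we have

$$z^2/2+b_i\le H,\qquad\text{where } H=g_1\omega a_d+g_2(a_i+b_i).$$

Lemma 5 gives $h_i\ge c\tau_i(1+H)^{-2}e^{-wH}$. Put $U=|\log(\tau_i/x)|$. Since $x/\tau_i\le2z$, the steps in (3) and (4) give

$$h_i\ge c\,xe^Ue^{-(w+\eta)H}.$$

The choice of $\gamma$ and the boundedness of $\omega\log(1/\omega)$ imply $H\le g_1Y_d+g_2Y_i+U+C$. As $w+\eta<1$, it follows that

$$\frac{8\Delta}{j}\ge h_i\ge c\,x\exp\{-\lambda Y_d-4g_2\bar Y\}.\tag{8}$$

The outer inequality in (8) involves neither $n$ nor $i$.

The variables $Y_d$ and $\bar Y$ are independent, and $Ee^{p\lambda Y_d}\le C$ by Lemma 4. Since $8pg_2/j\le1$, independence and Jensen's inequality give

$$Ee^{4pg_2\bar Y}\le\prod_l\big(Ee^{Y_l/2}\big)^{8pg_2/j}\le C,$$

where the product is over the predecessors. By Markov's inequality, (8) has probability at most $C(\Delta/(jx))^p$. Summing over $j$ proves (7). □

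With equal allocation and known variances, $R_D=1$ and $\rho_D\le\max_i\sigma_i\sqrt{2\log k/(wm)}$ after $m$ replications of each system. The number of replications per system needed for a given guarantee therefore grows at most like $\log k$. In Procedure $OC_f$ of Chick (2003) it grows like $k^2$.

## 5 IS THE DISCOUNT NEEDED?

This section proves Theorem 3. We average the frequentist loss over a range of means and evaluate the average through the posterior, as in Woodroofe (1986).

The logarithm has a simple source. Suppose that two sample means are $z$ standard errors apart at stopping, and that the standard error is $\tau$. The posterior probability lies at gaps near $z\tau$, while the posterior loss comes from reversed gaps of size about $\tau/z$. The loss is thus concentrated on a range of configurations that is narrower by the factor $z^2\approx2\log(1/\Delta)$.

*Proof of Theorem 3:* We drop the convention that the means are ordered. Put $L=\log(1/\Delta)$ and $M=L^{-3}$. Set $\mu_3=\cdots=\mu_k=-T$, with $T$ chosen below. Define

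$$f(\mu_1,\mu_2)=(\mu_2-\mu_1)\,\mathbf 1\{D=1,\ 0<\mu_2-\mu_1\le M,\ |\mu_1|\le1\}.$$

Then $0\le f\le OC$, and $f$ vanishes outside a region of area $2M$.

Let $\hat f$ be the average of $f$ over independent $N(\bar X_1,\tau_1^2)$ and $N(\bar X_2,\tau_2^2)$ arguments, using the terminal data. The allocation and stopping rule are nonanticipating. The likelihood of the terminal data, as a function of $(\mu_1,\mu_2)$, is therefore proportional to this normal density. This is so whether or not the procedure knows the variances. Tonelli's theorem gives

$$2M\sup_\mu E[OC]\ge\iint E_\mu[f]\,d\mu_1d\mu_2=\iint E_\mu[\hat f]\,d\mu_1d\mu_2.\tag{9}$$

Fix $\mu_1\in(-1,1)$ and $t>0$, and let $\mu_1-\mu_2=\theta=2LMt$. We claim that

$$\hat f/\Delta\to\int_0^{1/t}re^{-r}dr\quad\text{in probability as }\Delta\to0.\tag{10}$$

The right side integrates to 1 over $t>0$. Restricting the last integral in (9) to these parameters and applying Fatou's lemma then proves the first assertion. In proving (10), constants may depend on $k,n_0,\sigma,\mu_1$ and $t$.

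*A typical event.* Put $\kappa_n=2\sqrt{\log(nL)}$. By a union bound, with probability tending to one, every system at every sample size satisfies

$$|X_{i,n_i}-\mu_i|\le\sigma_i\kappa_{n_i},\qquad|\varepsilon_i|\le\tau_i\kappa_{n_i},\qquad b_i\le\kappa_{n_i}^2.$$

We work on this event. There $\tilde E|\tilde\mu_i-\mu_i|^{3/2}$ is bounded, uniformly in $n_i$, by a function of $L$ and the variances. We can therefore choose $T=T(\Delta)$ so large that systems $3,\ldots,k$ never lead and contribute at most $\Delta^2$ to $B_D$. One choice serves for all $|\mu_1|\le1$ and $0<\theta\le1$. The statistic $V$ then lies between $\ell$ and $\ell+\Delta^2$, where $\ell$ is the pairwise posterior loss of the leader against the other of systems 1 and 2.

Write

$$m=\min\{n_1,n_2\},\qquad \tau^2=\tau_1^2+\tau_2^2,\qquad z=|\bar X_1-\bar X_2|/\tau,\qquad g=\tau\Psi(z).$$

Then $\tau$ is of order $m^{-1/2}$, $\theta$ is of order $L^{-2}$, and

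$$|\bar X_1-\bar X_2-\theta|\le C\kappa_m/\sqrt m.\tag{11}$$

*No early stop.* If $m\le L^{9/2}$, then $z\le CL^{1/4}$. Of systems 1 and 2, the one with the larger standard error has at most $Cm$ replications, so its $b_i$ is $O(\log L)$. Applying Lemma 5 to that system gives $V\ge e^{-C\sqrt L}>\Delta$ for small $\Delta$.

*The statistic at later times.* Uniformly over $m\ge L^{9/2}-1$,

$$V=(1+o(1))g+o(\Delta).\tag{12}$$

With known variances this is immediate, since $\ell=g$. With unknown variances, the bound on $b_i$ gives $S_i^2/\sigma_i^2=1+o(L^{-3/2})$ for $i=1,2$. The chi-square Chernoff bound then gives $\tilde\sigma_i/\sigma_i=1+O(L^{-3/2})$ outside a posterior event of probability at most $e^{-cL^{3/2}}$. That event contributes $o(\Delta)$ to $\ell$, by the Cauchy–Schwarz inequality. Multiplying $\tau$ by $1+O(L^{-3/2})$, with the sample means fixed, changes $g$ by a factor $1+o(1)$ if $z^2\le4L$. If $z^2>4L$, both values are $o(\Delta)$. This proves (12).

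In the same range, (11) gives $\bar X_1-\bar X_2\sim\theta$, so $D=1$. If $m\ge L^6$, then $z\ge cL$ and $V=o(\Delta)$. At stopping we therefore have $L^{9/2}<m\le L^6+1$, and so $cL^{1/4}\le z\le CL$.

*The last replication.* This replication changes $\bar X_1-\bar X_2$ by $O(\kappa_m/m)$, and changes $\tau$ by a factor $1+O(1/m)$. It therefore changes $z^2$ by

$$O\big(L^2\kappa_m/(m\theta)\big)=o(1).$$

Since $\Psi(z)\sim\phi(z)/z^2$, it changes $g$ by a factor $1+o(1)$. We had $V>\Delta$ before this replication and $V\le\Delta$ after it, so (12) shows that $g\sim\Delta$ at stopping. Taking logarithms gives $z^2\sim2L$. Since $z\tau\sim\theta$, we also have $Mz/\tau\to1/t$.

*The restricted loss.* Without the restriction on the first argument of $f$, the value of $\hat f$ would be

$$\int_0^M\frac y\tau\,\phi\Big(z+\frac y\tau\Big)dy=\frac{\tau\phi(z)}{z^2}\int_0^{Mz/\tau}re^{-r-r^2/(2z^2)}dr\sim\Delta\int_0^{1/t}re^{-r}dr.$$

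That restriction removes at most $e^{-cm}=o(\Delta)$. This proves (10).

Finally, suppose the variances are unknown and $\Delta$ is fixed. Running the procedure on parameters $(s\mu,s\sigma)$ is the same as running another procedure of the stated type on $(\mu,\sigma)$ with threshold $\Delta/s$, and multiplying the loss by $s$. The first assertion gives a worst-case loss of at least $(2-o(1))\Delta\log s$, which is unbounded as $s\to\infty$. □

## 6 CONCLUSIONS

For independent normal output and noninformative priors, the ordinary posterior lies at the boundary of frequentist validity. Every discount $w<1$ makes the Bonferroni stopping rule an expected opportunity cost guarantee, up to a factor that depends only on $w$. At $w=1$, every terminating one-at-a-time allocation loses at least a logarithmic factor. The exact posterior cost can replace the Bonferroni bound when it is discounted and multiplied by the selected system's rank in sample size. The positive results hold simultaneously over all sample sizes, so a new allocation rule needs no new proof of validity.

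The constants in these proofs are far too conservative for setting thresholds in practice, and computing the smallest valid $K_w$ remains open. So does the exact power of the logarithm for the undiscounted rule under the least favorable allocation. Theorem 1(b) tolerates common random numbers, but a posterior rule that benefits from them while keeping a guarantee independent of $k$ would need a further argument.
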